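# The Breakdown Threshold of Relevance Pursuit with a Learned Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance pursuit makes a Gaussian process (GP) robust by giving a sparse set of observations their own noise variances. Its theory holds the kernel hyper-parameters fixed, although in practice they are learned together with these variances. We determine how many corrupted labels the joint objective withstands for the squared exponential kernel on an $n$-point grid in $[0,1]^d$, $d\ge2$. We assume that the true function lies in the kernel's Hilbert space, that the length scales and noise level range over compact intervals, and that the exponential prior on the number of outliers has a rate equal to a large multiple of $\log n$. With an unrestricted output scale, the threshold is $n^{(d+1)/(3d+1)}$ up to constant factors. Below it, the global optimum has uniform error $\tilde O(n^{-1/2})$ under arbitrary corruptions. Above it, overwriting labels in one corner of the cube makes the error diverge for every fit that scores as well as the best standard GP. We bound the logarithm of the worst-case error from both sides up to constants. If the output scale is instead capped at a power of $n$, the global optimum stays consistent under $n/\mathrm{polylog}(n)$ corruptions.

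## 1 Introduction

Gaussian processes are a standard tool for regression and Bayesian optimization, but a few wrong labels can ruin their predictions. Ament et al. [2] address this with Robust Gaussian Processes via Relevance Pursuit (RRP). The method adds a variance $\rho_i\ge0$ to selected observations, fits these variances by marginal likelihood, and chooses their number by Bayesian model selection. For a fixed, diagonally dominant covariance matrix and labels of bounded norm, they prove that a greedy algorithm approximates the best likelihood. They name the fixed hyper-parameters as a limitation, since their implementation optimizes them jointly with the $\rho_i$.

Joint optimization gives the model two explanations for a cluster of bad labels. It can down-weight them, or it can make the kernel flexible enough to fit them. We ask how many labels it takes for the second explanation to win. This number limits what any improvement of the optimizer can achieve.

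We answer the question for the squared exponential kernel on a grid in $[0,1]^d$, $d\ge 2$, under the assumptions of Section 2. Let
$$k_*=n^{(d+1)/(3d+1)}.$$
The exponent is $3/7$ for $d=2$ and $2/5$ for $d=3$, and it decreases to $1/3$. We contribute the following.

1. We construct a corruption of $O(k_*)$ labels, independent of the true function and the noise, that makes the error diverge for every fit that scores as well as the best standard GP. With $k_*n^{\varepsilon}$ labels, the error is exponential in a power of $n$.
2. We prove that the construction is optimal against the global optimum of the RRP objective. A small multiple of $k_*$ arbitrary corruptions leaves the error at $\tilde O(n^{-1/2})$, and above the threshold no corruption increases the logarithm of the error by more than a constant factor over ours.
3. We show that with $k_*\log^d n$ corruptions, maximizing the likelihood fails even when the corrupted set is revealed.
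4. We show that a polynomial cap on the output scale raises the tolerance of the global optimum to $n/\mathrm{polylog}(n)$.

## 2 Preliminaries

Fix $d\ge2$ and $R\ge1$. Let $\Omega=[0,1]^d$, and let $x_1,\dots,x_n$ enumerate the grid $\{1/N,\dots,1\}^d$, so $n=N^d$. We write $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. For a function $u$ and an index set $D$, we write $u_i=u(x_i)$ and $|u|_D^2=\sum_{i\in D}u_i^2$, with inner product $\langle\cdot,\cdot\rangle_D$. Degree means total degree.

Positive constants $c,C$ may change from line to line and depend only on $d,R$ unless stated otherwise. Throughout, $n$ is sufficiently large.

### 2.1 Gaussian Processes

The squared exponential kernel is $\kappa_\ell(x,x')=\exp\big(-\sum_a (x_a-x_a')^2/2\ell_a^2\big)$. Its Gram matrix is $K=K_\ell$ and its reproducing kernel Hilbert space is $H_\ell$. The subscript $*$ on $\kappa$ and $H$ denotes the shortest length scales $\ell_*=(1/R,\dots,1/R)$.

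The hyper-parameters $\eta=(\theta,\ell,\sigma)$ range over
$$\theta\in[0,\infty),\qquad \ell\in[1/R,R]^d,\qquad \sigma\in[1/R,R].$$
A *fit* is a pair $(\eta,\rho)$ with $\rho\in[0,\infty)^n$. Put $v_i=\sigma^2+\rho_i$ and $\Sigma=\theta K+\operatorname{diag}(v)$. The posterior mean $m$ of the fit is the minimizer in the ridge regression identity
$$y^\top\Sigma^{-1}y=\min_{g\in H_\ell}\ \sum_i\frac{(y_i-g_i)^2}{v_i}+\frac{\|g\|_{H_\ell}^2}{\theta}.\tag{1}$$
For $\theta=0$ we have $m=0$ and read $0/0$ as $0$. We abbreviate $\|m\|=\|m\|_{H_\ell}$.

### 2.2 Noise Models

The true function satisfies $\|f\|_{H_*}\le R$, and hence $\|f\|_\infty\le R$. Clean labels are $y_i=f(x_i)+\xi_i$ with independent $\xi_i\sim\mathcal N(0,1)$.

A *$k$-corruption* replaces the labels on a set $B$ with $|B|\le k$ by arbitrary numbers. In our upper bounds, both $B$ and the replacements may depend on $f$ and $\xi$.

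## 3 Related Work

**Robust Gaussian processes.** The closest work is [2], whose guarantee concerns the likelihood value at fixed hyper-parameters. Related approaches trim the marginal likelihood [3], re-weight observations [1], or learn feature and sample variances together [16]. We know of no earlier determination of the estimation error of the RRP objective with a learned kernel.

**Corrupted nonparametric regression.** Zhao and Wan [17] and Moradi et al. [13] obtain consistency under any polynomially vanishing fraction of corruptions, with estimators tuned to a known smoothness class. The first of these papers also identifies spatially concentrated attacks as the dangerous ones. In pointwise density estimation, Liu and Gao [12] show that one cannot adapt to both smoothness and contamination. We share with this literature the idea of disguising corruption as signal. Here the threshold is set by the determinant in the marginal likelihood and by the corners of the domain.

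**Polynomials near a boundary.** A polynomial of degree $q$ can concentrate on a corner of volume $q^{-2d}$. This classical fact underlies multivariate Remez inequalities [6] and the sample complexity of robust polynomial regression [4, 9]. Lemma 4 below is a grid version of such an inequality, in the spirit of [7].

**The squared exponential kernel.** We use the description of $H_\ell$ in [15]. The upper bound in Lemma 3 follows the usual truncation argument for information gain [14]. Karvonen and Oates [10] discuss other ways in which this kernel is brittle.

## 4 Corrupting Relevance Pursuit from a Corner

### 4.1 The Joint Objective

Under a prior proportional to $e^{-\lambda|S|/2}$ on the outlier set $S$, the model selection step of [2] seeks to minimize
$$J(\eta,\rho)=y^\top\Sigma^{-1}y+\log\det\Sigma+\lambda\|\rho\|_0 .$$
We take $\lambda=\Lambda\log n$ for a constant $\Lambda\ge\Lambda_0(d,R)$. This is the order of the largest $\xi_i^2$, and so the order needed to avoid flagging clean labels. Minimizers exist because $J$ is lower semicontinuous and coercive.

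**Definition 1** (Competitive Fit). A fit is *$t$-competitive* if $J(\eta,\rho)\le\min_{\eta'}J(\eta',0)+t$.

Every minimizer of $J$ is $0$-competitive. So is the output of relevance pursuit with model selection, for any schedule, provided its trace contains the optimally fitted standard GP.

Optimizing a single variance against a residual $r$ gives the loss
$$\psi(r)=\min_{\rho\ge0}\Big\{\frac{r^2}{\sigma^2+\rho}+\log\Big(1+\frac{\rho}{\sigma^2}\Big)+\lambda\mathbf 1_{\rho>0}\Big\}=\min\Big\{\frac{r^2}{\sigma^2},\ \lambda+1+\log_+\frac{r^2}{\sigma^2}\Big\}.$$
The second branch takes over at $|r|=\tau$, where $\sigma\le\tau\le C\sqrt\lambda$. In particular, $\psi$ is $C\sqrt\lambda$-Lipschitz.

### 4.2 The Construction

The threshold can be guessed from three estimates. An output scale $\theta\approx q^q$ lets the GP fit polynomials of degree about $q$, at a cost of about $q^{d+1}\log q$ in the determinant. Such a polynomial can concentrate on $k\approx nq^{-2d}$ grid points. Rejecting those points costs about $k\log n$. The two costs balance at $k=k_*$.

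To realize this, set
$$\omega=(k/n)^{1/(2d)},\qquad w=\omega^2/d,\qquad s(x)=\frac1d\sum_a x_a,\qquad B=\{i:s(x_i)\le w\}.$$
Let $b$ be the largest odd integer with $b\le w^{-1/2}$. Define the polynomial $P$, of degree $(b-1)/2$, by $P(\sin^2\varphi)=\sin(b\varphi)/(b\sin\varphi)$. With $T_q$ the Chebyshev polynomial of degree $q$, let
$$g(x)=\sqrt{\log n}\;\kappa_*(x,0)\;T_q\big(1+w-s(x)\big)\;P\big(s(x)\big)^{2d}.\tag{2}$$
The corruption sets $y_i=g(x_i)$ for $i\in B$. The Chebyshev factor makes $g$ large in the corner, and $P$ makes it decay elsewhere.

**Lemma 2** (Corner Corruption). *Let $n^{1/3}\le k\le n$ and $q\ge\max\{\log n,\ d^{3/2}/\omega\}$. Then $|B|\le k$,*
$$\|f+g\|_{H_*}^2\le q^{3q},\qquad |g|_{B^c}^2\le Ck\log n,$$
*and $g_i\ge c\sqrt{\log n}\,e^{cq\omega}$ for at least $ck$ indices $i\in B$.*

## 5 Theoretical Analysis

We first make the estimates of Section 4.2 precise. We then derive one inequality for $J$ that yields both sides of the threshold. All proofs are in Appendix B.

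### 5.1 Determinants and Peaks

Define
$$\Gamma(j)=\min(j,N)^d\,j\log j,\qquad j_0=\lceil\log n\rceil,\qquad \Gamma_0=\Gamma(j_0).$$

**Lemma 3** (Cost of the Output Scale). *Let $j\ge j_0$ be an integer.*

1. *If $\theta\le j^j$, then $\log\det(I+\theta K/\sigma^2)\le Cj^{d+1}\log j$.*
2. *If $\theta\ge j^{j/2}$ and $|D|\ge n/2$, then the principal submatrix $K_D$ satisfies $\log\det(I+\theta K_D/\sigma^2)\ge c\,\Gamma(j)$.*

**Lemma 4** (Width of a Peak). *Let $p$ be a polynomial of degree at most $q$. Let $W\le N$ be a positive integer with $t:=1+q\sqrt{W/N}\le cW$. Then $|p_i|\ge e^{-Ct}\|p\|_\infty$ for at least $W^d/2$ indices $i$.*

### 5.2 A Lower Bound on the Objective

Consider any $k$-corruption and any fit. Split the clean indices into the flagged set $A=\{i\notin B:\rho_i>0\}$ and the remainder $G$. Let $u=m-f$ and $U=\|u\|_\infty$.

The *degree* of the fit is the least integer $j\ge j_0$ with $j^j\ge\max\{\theta,\|m\|^2\}$. Define
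$$E=|u|_G^2+\sum_{i\in A}\big(\log n+\log(1+u_i^2)\big)+\frac{\|m\|^2}{\theta}+\Gamma(j),$$
$$F(\eta,\rho)=J(\eta,\rho)-n\log\sigma^2-|\xi|_{B^c}^2/\sigma^2 .$$
For two fits with the same $\sigma$, differences of $F$ equal differences of $J$.

**Lemma 5** (Basic Inequality). *With probability $1-O(1/n)$, simultaneously for all $k\le n/2$, all $k$-corruptions and all fits,*
$$F(\eta,\rho)\ \ge\ \sum_{i\in B}\psi(y_i-m_i)+cE-C\Gamma_0-Ck\min\big\{\log n,\ U\sqrt{\log n}+U^2\big\}.$$
*The constants do not depend on $\Lambda\ge\Lambda_0$.*

### 5.3 The Threshold

The error above the threshold is governed by
$$\mu_k=\max\Big\{\Delta^{1/(d+1)},\ \Big(\frac{\Delta}{\log n}\Big)^{1/d}\Big\},\qquad \Delta=\Big(\frac{k}{k_*}\Big)^{(3d+1)/(2d)}.$$

**Theorem 6** (Breakdown Threshold). *In the setting of Section 2, let $\lambda=\Lambda\log n$ with $\Lambda\ge\Lambda_0(d,R)$. There are $c,C>0$, depending on $d,R,\Lambda$, such that the following hold with probability $1-o(1)$ for each $f$ and $k$.*

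*(a) If $k\le ck_*$, then under every $k$-corruption, every minimizer of $J$ satisfies*
$$\|m-f\|_\infty\le(\log n)^{2d}/\sqrt n .$$

*(b) If $Ck_*\le k\le cn$, then under every $k$-corruption, every minimizer of $J$ satisfies*
$$\|m-f\|_\infty\le\sqrt{\log n}\;e^{C\mu_k}.$$

*(c) If $Ck_*\le k\le cn$, then under the corruption (2) with a suitable $q$, every $(ck\mu_k)$-competitive fit satisfies*
$$|m(x_i)-f(x_i)|\ge\sqrt{\log n}\;e^{c\mu_k}\quad\text{for at least $ck$ indices } i .$$

Thus a constant factor in $k$ separates an almost parametric rate from a diverging error. At $k=Ck_*$ the corrupted labels are $O(\sqrt{\log n})$, the order of the largest clean label. When a small fixed fraction of labels is corrupted, the worst-case error is $\exp\big(\Theta((n/\log n)^{1/d})\big)$.

RRP down-weights observations without deleting them, so that its decisions can be reversed [2, Section 4.2]. As a result, finding the outliers is not enough.

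**Corollary 7** (Known Outliers). *Let $k_*\log^dn\le k\le cn$. The conclusion of Theorem 6(c) holds for every fit with $\|\rho\|_0\le k$ whose unpenalized marginal likelihood is at least that of the best standard GP. In particular, it holds for the maximum likelihood fit with $\rho$ supported on the true corrupted set.*

The next result shows that the failure is not caused by our bounds on the length scales.

**Proposition 8** (Other Model Families). *Replace the range of $\eta$ by any deterministic family of at most $e^k$ pairs of a covariance function and a noise level $\sigma\in[1/R,R]$. If the family contains $(2^h\kappa_*,1)$ for $h=0,\dots,k$, then Theorem 6(c) still holds.*

Within the family of Section 2, a single constraint removes the failure.

**Proposition 9** (Capped Output Scale). *In the setting of Theorem 6, restrict $\theta\le n^R$ and let $k\le cn/(\log n)^{2d}$. With probability $1-o(1)$, under every $k$-corruption, every minimizer of $J$ satisfies*
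$$\|m-f\|_\infty\le(\log n)^{2d+1}\big(n^{-1/2}+k/n\big).$$

## 6 Conclusion and Future Work

**Contributions.** In our setting, freeing the output scale lowers the number of corruptions that the RRP objective tolerates from $n/\mathrm{polylog}(n)$ to $\Theta(n^{(d+1)/(3d+1)})$. Neither exact optimization nor knowledge of the corrupted set prevents the failure. An approximation guarantee for the joint likelihood therefore cannot, by itself, certify robustness.

**Limitations.** The upper bounds concern global minimizers, and we do not show that greedy pursuit finds them. The lower bound does not cover an optimizer that stops far short of the best standard GP. The results are asymptotic for fixed $d$ on a grid, and the construction relies on output scales that grow faster than any power of $n$. We do not treat the Matérn kernel used in the experiments of [2].

**Extensions.** The exponent comes from the corners of the cube, so we expect other domains to have other thresholds. Adaptively chosen designs, as in Bayesian optimization, are a natural next case.

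## A Additional Background on the Theory

We use three published facts.

**(F1)** [15] Let $e_\ell(x)=\kappa_\ell(x,0)$. The functions $\phi_\alpha(x)=e_\ell(x)\,x^\alpha/(\ell^\alpha\sqrt{\alpha!})$, for $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $H_\ell$.

**(F2)** Bernstein's growth inequality [8, Chapter 4]. Let a univariate polynomial $p$ of degree at most $q$ be bounded by $1$ on $[0,1]$. Then $|p(z)|\le e^{q\operatorname{arccosh}(1+2\delta)}\le e^{2q\sqrt\delta}$ for complex $z$ with $|z|+|z-1|\le1+2\delta$. Applying this in each of $d$ variables gives $|p(z)|\le e^{2dq\sqrt\delta}\|p\|_\infty$ whenever every $z_a$ is within $\delta$ of $[0,1]$.

**(F3)** [11, Lemma 1] $\Pr(\chi^2_r\ge2r+3t)\le e^{-t}$.

**Lemma 10** (Polynomials and the Kernel). *Let $q\ge4$.*

1. *Every $h\in H_\ell$ is within $(C/q)^{q/2}\|h\|_{H_\ell}$, in supremum norm, of a polynomial of degree at most $q$.*
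2. *Every polynomial $p$ of degree at most $q$ satisfies $\|e_\ell p\|_{H_\ell}^2\le(Cq)^q\|p\|_\infty^2$.*

*Proof.* By (F1) and Cauchy–Schwarz, $h$ extends to an entire function with $|h(z)|\le e^{R^2\|z\|_2^2}\|h\|_{H_\ell}$. For $x\in\Omega$, apply Cauchy's estimate to $\zeta\mapsto h(\zeta x)$ on $|\zeta|=\sqrt q$. The homogeneous Taylor term of degree $r$ is at most $q^{-r/2}e^{dR^2q}\|h\|_{H_\ell}$ in absolute value. Summing over $r>q$ proves part 1.

For part 2, write $p=\sum c_\alpha x^\alpha$. Parseval's identity on the unit torus and (F2) with $\delta=1$ give $\sum c_\alpha^2\le e^{4dq}\|p\|_\infty^2$. By (F1),
$$\|e_\ell p\|_{H_\ell}^2=\sum c_\alpha^2\,\alpha!\,\ell^{2\alpha}\le q^qR^{2q}\sum c_\alpha^2 .\qquad\square$$

A *block of width $W$* is a cube $Q=\prod_a[b_a/N,(b_a+W)/N]\subseteq\Omega$ with integers $b_a$. Its grid points are the $W^d$ points whose $a$-th coordinate lies in $\{(b_a+1)/N,\dots,(b_a+W)/N\}$.

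**Lemma 11** (Interpolation on Half a Block). *Let $D$ consist of at least half the grid points of a block $Q$ of width $W$, and let $1\le q\le cW$. There are $Z\subseteq D$ with $|Z|=(q+1)^d$ and polynomials $L_z$, $z\in Z$, of degree at most $q$ in each variable, such that $L_z(z')=\mathbf 1_{z=z'}$ on $Z$ and $\sup_Q|L_z|\le C^q$. Consequently, every polynomial $p$ of degree at most $q$ satisfies*
$$\sup_Q|p|\le C_0^q\max_D|p|,\qquad C_0=C_0(d)\ge1.$$

*Proof.* If a set has density at least $\delta$ in a product grid, then at least a fraction $\delta/2$ of the values of its first coordinate have slices of density at least $\delta/2$. Apply this one coordinate at a time, starting from $\delta=1/2$. At every stage, at least $2^{-d-1}W$ values qualify.

Among the qualifying values, take every $\lfloor2^{-d-1}W/(q+1)\rfloor$-th one until $q+1$ are chosen, and recurse into their slices. This builds a tree whose leaves form a set $Z\subseteq D$ of size $(q+1)^d$.

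In any family of siblings, the $i$-th and $l$-th values differ by at least $c|i-l|W/(N(q+1))$. On the corresponding side of $Q$, the $i$-th Lagrange polynomial of the family is therefore bounded by
$$\frac{((q+1)/c)^q}{i!\,(q-i)!}\le\frac{(2(q+1)/c)^q}{q!}\le C^q .$$

Let $L_z$ be the product of the $d$ Lagrange polynomials along the path to $z$. If $z'\ne z$, the factor for the first coordinate in which they differ vanishes at $z'$. By counting dimensions, the $L_z$ form a basis of the polynomials of degree at most $q$ in each variable. Hence $p=\sum_zp(z)L_z$, which gives the last claim. $\square$

**Lemma 12** (Noise). *Let $\Pi_{q,D}$ be the orthogonal projection of $\mathbb R^D$ onto the polynomials of degree at most $q$. With probability $1-O(1/n)$, we have $\max_i|\xi_i|\le2\sqrt{\log n}$ and, for all $q\ge1$ and all $D$,*
$$|\Pi_{q,D}\,\xi|_D^2\le2\min\{(q+1)^d,n\}+9(n-|D|+1)\log n .$$

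*Proof.* The first claim is the Gaussian tail bound. For the second, apply (F3) with $t=3(n-|D|+1)\log n$ and take a union bound. There are at most $n^a$ sets with $n-|D|=a$. Only $q\le dN$ matters, since $\Pi_{q,D}$ is the identity for $q\ge dN$. $\square$

## B Theoretical Results and Proofs

### Proof of Lemma 2

For $t>0$, at most $(dtN)^d$ grid points have $s\le t$. For $t\le1$, at least $\lfloor tN\rfloor^d$ do. Hence $|B|\le k$, and at least $ck$ points have $s\le w/2$.

**Norm.** The polynomial factor in (2) has degree at most $q+dw^{-1/2}\le2q$. Since $|P|\le1$ on $[0,1]$, it is bounded on $\Omega$ by $4^q\sqrt{\log n}$. Lemma 10 gives $\|g\|_{H_*}^2\le(Cq)^{2q}\log n$. As $q\ge\log n$, the first bound follows.

**Tail.** If $w<s\le1$, then $|T_q(1+w-s)|\le1$ and $|P(s)|\le1/(b\sqrt s)\le3\sqrt{w/s}$. Summing over the shells $2^hw<s\le2^{h+1}w$ gives
$$|g|_{B^c}^2\le C\log n\sum_{h\ge0}2^{(h+1)d}k\,2^{-2dh}\le Ck\log n .$$

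**Height.** Let $s=\sin^2\varphi\le w/2$ with $0\le\varphi\le\pi/2$. Then $b\varphi\le\pi/2$, so $P(s)\ge2/\pi$. Also
$$T_q(1+w-s)\ge T_q(1+w/2)\ge\tfrac12(1+\sqrt w)^q\ge\tfrac12e^{q\sqrt w/2}.$$
Finally, $\kappa_*(x,0)\ge c$ on $\Omega$. $\square$

### Proof of Lemma 3

**Upper bound.** Use (F1) to write $K=K'+K''$, where $K'$ collects the features with $|\alpha|\le2j$. Then $K'$ has rank at most $(2j+1)^d$ and norm at most $n$. Since $j\ge\log n$,
$$\theta\operatorname{tr}K''\le j^j\,n\sum_{r>2j}\frac{(dR^2)^r}{r!}\le n(C/j)^j\le1 .$$
The log-determinant is thus at most $(2j+1)^d\log(1+R^2nj^j)+R^2\le Cj^{d+1}\log j$.

**Lower bound.** Apply Lemma 11 with $Q=\Omega$ and $q=\lfloor c_1\min(j,N)\rfloor$ for a small constant $c_1$. Any $a\in\mathbb R^Z$ is interpolated by $e_\ell\sum_za_zL_z/e_\ell(z)$. By Lemma 10, this function has squared norm at most $(Cq)^{dq}\|a\|_2^2$, which is at most $j^{j/4}\|a\|_2^2$ for small $c_1$.

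The least squared norm of an interpolant is $a^\top K_Z^{-1}a$, so $K_Z\succeq j^{-j/4}I$. Therefore
$$\log\det(I+\theta K_D/\sigma^2)\ge\log\det(I+\theta K_Z/\sigma^2)\ge q^d\log(1+j^{j/4}/R^2)\ge c\,\Gamma(j).\qquad\square$$

### Proof of Lemma 4

Normalize so that $|p(x^*)|=\|p\|_\infty=1$. Choose a block $Q\ni x^*$ of width $W$, and put $a=eC_0$.

By (F2), $|p|\le e^{L}$ on the complex polydisc of radius $aW/N$ around $x^*$, where $L=2dq\sqrt{aW/N}$. By Cauchy's estimate, the homogeneous Taylor term of degree $r$ at $x^*$ is at most $a^{-r}e^L$ on $Q$. The Taylor polynomial $p_h$ of degree $h=\lceil L\rceil+1$ therefore satisfies
$$\sup_Q|p-p_h|\le a^{-h}e^L\le C_0^{-h}/e .$$

We have $h\le Ct$, so the hypothesis on $t$ lets us apply Lemma 11 to $p_h$. If $|p|<C_0^{-h}/2$ on at least half the grid points of $Q$, then $1=|p_h(x^*)|\le\frac12+\frac1e$, which is false. Hence $|p|\ge C_0^{-h}/2\ge e^{-Ct}$ on at least half of them. $\square$

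### Proof of Lemma 5

Work on the event of Lemma 12. Let $r_i=y_i-m_i$ and $\gamma=\log\det(I+\theta K_{B^c}/\sigma^2)$.

**Determinant term.** Since $\Sigma\succeq\operatorname{diag}(v)$, we have $\log\det\Sigma\ge\sum_i\log v_i$. The Schur complement of $\Sigma_{B^c}$ dominates $\operatorname{diag}(v_B)$, and $\Sigma_{B^c}\succeq\sigma^2I+\theta K_{B^c}$. So we also have
$$\log\det\Sigma\ge\sum_{i\in B}\log v_i+(n-|B|)\log\sigma^2+\gamma .$$
Average these two bounds and insert (1). For $v\ge\sigma^2$ we have $r^2/v+\log(v/\sigma^2)\ge\log(1+r^2/\sigma^2)$. Therefore
$$J-n\log\sigma^2\ge\sum_{i\in B}\psi(r_i)+\frac{|r|_G^2}{\sigma^2}+\sum_{i\in A}\Big(\lambda+\tfrac12\log\big(1+r_i^2/\sigma^2\big)\Big)+\frac{\|m\|^2}{\theta}+\frac\gamma2 .\tag{3}$$

**Degree term.** Suppose $j>j_0$. Then $\max\{\theta,\|m\|^2\}>(j-1)^{j-1}\ge j^{5j/6}$, so
$$\theta\ge j^{j/2}\qquad\text{or}\qquad\|m\|^2/\theta\ge j^{j/3}.\tag{4}$$
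In the first case Lemma 3 gives $\gamma\ge c\,\Gamma(j)$. In the second, $\|m\|^2/\theta\ge\Gamma(j)$. Allowing also for $j=j_0$, the last two terms of (3) are at least $c\big(\|m\|^2/\theta+\Gamma(j)\big)-C\Gamma_0$.

**Flagged clean labels.** For $i\in A$ we have $u_i=\xi_i-r_i$. From
$$1+(a+b)^2\le2(1+a^2)(1+b^2)\tag{5}$$
and $\xi_i^2\le4\log n$, we obtain
$$\lambda+\tfrac12\log(1+r_i^2/\sigma^2)-\xi_i^2/\sigma^2\ \ge\ \lambda-C\log n+\tfrac12\log(1+u_i^2).$$

**Unflagged clean labels.** Apply Lemma 10 to $m$ and to $f$. This gives a polynomial $p$ of degree at most $2j$ with
$$\|u-p\|_\infty\le(C/j)^j(j^{j/2}+R)\le n^{-2}.\tag{6}$$
By Lemma 12, every index set $D$ then satisfies
$$2\langle\xi,u\rangle_D\le2|\Pi_{2j,D}\xi|_D\,(|u|_D+1)+1\le\tfrac14|u|_D^2+C\min(j,N)^d+C(n-|D|+1)\log n .$$

We use this in two ways. With $D=G$, we have $n-|D|\le|A|+k$. With $D=G\cup B$, we have $n-|D|=|A|$, and we remove $B$ using $|u|_B^2\le kU^2$ and $|\langle\xi,u\rangle_B|\le2kU\sqrt{\log n}$. Since $|r|_G^2-|\xi|_G^2=|u|_G^2-2\langle\xi,u\rangle_G$, the better of the two bounds gives
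$$|r|_G^2-|\xi|_G^2\ge\tfrac34|u|_G^2-C\min(j,N)^d-C(|A|+1)\log n-Ck\min\{\log n,\ U\sqrt{\log n}+U^2\}.$$

**Sum.** Insert these estimates into (3). The term $C\min(j,N)^d\le C\,\Gamma(j)/\log n$ is absorbed by the degree term. The terms $C|A|\log n$ are absorbed by $\lambda|A|/2$ once $\Lambda_0$ is large. Finally, $\log n\le\Gamma_0$. $\square$

### Proof of Theorem 6

Work on the event of Lemma 12, so that Lemma 5 and (6) hold. Since $\Delta=k\omega^{d+1}$, we can write
$$\mu_k=\omega j_k,\qquad j_k=\max\big\{k^{1/(d+1)},\ (k\omega/\log n)^{1/d}\big\}.$$
In Steps 1–5, the fit is a minimizer, $n^{1/3}\le k\le cn$, and constants may depend on $\Lambda$.

**Step 1: Comparison with the truth.** Consider the fit with the same $\sigma$, with $\theta=1$ and $\ell=\ell_*$, and with variances that vanish off $B$ and attain $\psi(y_i-f_i)$ on $B$. Use $f$ as a trial function in (1). By Lemma 3, this fit has
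$$F\le\sum_{i\in B}\psi(y_i-f_i)+C\Gamma_0 .$$

The loss $\psi(r)$ lies between $\log(1+r^2/\sigma^2)$ and $\lambda+1+\log(1+r^2/\sigma^2)$. Together with (5) and the Lipschitz bound, this yields
$$\psi(y_i-f_i)-\psi(y_i-m_i)\le C\min\{\log n+\log(1+U),\ U\sqrt{\log n}\}.$$
Minimality and Lemma 5 now give
$$E\le C\Gamma_0+Ck\min\big\{\log n+\log(1+U),\ U\sqrt{\log n}+U^2\big\}.\tag{7}$$
The magnitudes of the corrupted labels no longer appear.

**Step 2: The error in terms of the degree.** We have $U\le j^{j/2}+R$ and $\Gamma_0\le k$, so (7) gives
$$E\le Ck\,j\log j .\tag{8}$$
Thus $\min(j,N)^d\le Ck$. Since $k\le cn$, it follows that $j\le Ck^{1/d}<N$ and $\Gamma(j)=j^{d+1}\log j$.

Let $\beta=\log(2+U/\sqrt{\log n})$. By (7),
$$E\le Ck(\log n+\beta).\tag{9}$$
Call an index *large* if $u_i^2\ge e^\beta\log n$. Each large index in $G\cup A$ contributes at least $\log n+\beta$ to $E$. Including $B$, there are therefore at most $C_1k$ large indices.

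Apply Lemma 4 to the polynomial in (6) with $W=\lceil C_2k^{1/d}\rceil$. For $C_2$ large, the hypothesis on $t$ holds and $W^d/2>C_1k$. Also $W\le N$, because $k\le cn$. Some index supplied by the lemma is not large, so
$$U\le e^{C(1+j\omega)}\,e^{\beta/2}\sqrt{\log n}.$$
By the definition of $\beta$, this implies
$$\beta\le C(1+j\omega).\tag{10}$$

**Step 3: Part (b).** By (9) and (10), $j^{d+1}\log j\le Ck(\log n+j\omega)$. If $j>k^{1/(d+1)}$, then $\log j\ge c\log n$, and hence $j^{d+1}\le Ck+Ckj\omega/\log n$. In either case,
$$j\le Cj_k .\tag{11}$$
Now (10) gives $\beta\le C(1+\mu_k)$. Since $\mu_k\ge1$ for $k\ge k_*$, part (b) follows.

**Step 4: Fits of small degree.** Suppose that $j\omega\le\delta$ for a small constant $\delta$. By (9) and (10), $U\le C\sqrt{\log n}$ and $|A\cup B|\le Ck$.

Apply Lemma 4 with $W=\lfloor N/j^2\rfloor$. Here $t\le3$ and
$$W^d\ge cn/j^{2d}=ck/(j\omega)^{2d}.$$
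For small $\delta$, at least half the indices supplied by the lemma lie in $G$. Using (6) and $E\ge1$, we obtain
$$U^2\le Cj^{2d}E/n .\tag{12}$$
The second branch of (7) then gives $E\le C\Gamma_0+Ckj^d\sqrt{E\log n/n}$. Hence
$$E\le C\Gamma_0+Ck^2j^{2d}\log n/n .\tag{13}$$

**Step 5: Part (a).** A corruption of fewer than $k$ labels is also a $k$-corruption, so we may take $k=\lfloor c_1k_*\rfloor$. The constants above do not depend on $c_1$.

Put $j_*=n^{1/(3d+1)}$, so that $k_*=j_*^{d+1}$. For $c_1\le1$ we have $j_k=k^{1/(d+1)}$. For small $c_1$, (11) therefore gives $j\le j_*$ and $j\omega\le C\mu_k\le\delta$, and Step 4 applies. Since $d\ge2$ and $(\log x)/x$ decreases for $x\ge e$,
$$\frac{k^2j^{2d}\log n}{n}\le(3d+1)\,c_1^2\,j^{d+1}\Big(\frac j{j_*}\Big)^{d-1}\log j_*\le(3d+1)\,c_1^2\,\Gamma(j).$$
As $\Gamma(j)\le E$, this term is absorbed in (13) when $c_1$ is small. Thus $E\le C\Gamma_0$, which forces $j\le C\log n$. By (12),
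$$U^2\le C(\log n)^{3d+1}(\log\log n)/n\le(\log n)^{4d}/n .$$

**Step 6: Part (c).** In this step, constants are independent of $\Lambda$ and of a parameter $\varepsilon\in(0,1)$ chosen below. The one exception is the constant in the hypothesis $k\ge Ck_*$. It is chosen last, and makes $\mu_k$ as large as we need.

Use the corruption (2) with $q=\lceil\varepsilon j_k\rceil$. Then $q\omega\ge\varepsilon\mu_k$, so Lemma 2 applies. By Chebyshev's inequality, $|\langle\xi,g\rangle_{B^c}|\le k\log n$ with probability $1-o(1)$.

Take any $t$-competitive fit, with noise level $\sigma$. Compare it with the standard GP $\eta^\circ=(q^{3q},\ell_*,\sigma)$, using $f+g$ as a trial function in (1). The residuals are $-f_i$ on $B$ and $\xi_i-g_i$ elsewhere. We have $j_k^{d+1}\le k+k\mu_k/\log n$. Lemma 2, and Lemma 3 with $j=3q$, therefore give
$$F(\eta^\circ,0)\le Ck\log n+Cq^{d+1}\log q\le Ck\log n+C\varepsilon^{d+1}k\mu_k .\tag{14}$$
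By Lemma 5,
$$\sum_{i\in B}\psi(y_i-m_i)\le C_3k\log n+C_3\varepsilon^{d+1}k\mu_k+t .\tag{15}$$

Lemma 2 supplies $ck$ indices in $B$ with $y_i\ge M:=c\sqrt{\log n}\,e^{c\varepsilon\mu_k}$. For large $\mu_k$ we have $M/2\ge\tau$, so $\psi(M/2)\ge\lambda+c\varepsilon\mu_k$. If $|y_i-m_i|\ge M/2$ on half of these indices, then the left side of (15) is at least
$$c_3k(\Lambda\log n+\varepsilon\mu_k).$$
Choose $\varepsilon$ with $C_3\varepsilon^d\le c_3/2$, and take $\Lambda_0>C_3/c_3$. Then this contradicts (15) whenever $t\le c_3\varepsilon k\mu_k/2$.

So at least half of these indices satisfy $|m_i-f_i|\ge M/2-R$. For large $\mu_k$, this is at least $\sqrt{\log n}\,e^{c'\mu_k}$ with a constant $c'>0$. $\square$

### Proof of Corollary 7

Such a fit is $\lambda k$-competitive. If $k\ge k_*\log^dn$, then $\Delta\ge(\log n)^{(3d+1)/2}$ and $\mu_k\ge(\log n)^{(3d-1)/(2d)}$. The last exponent exceeds $1$ for $d\ge2$. Hence $\lambda k=o(k\mu_k)$, and Theorem 6(c) applies. The maximum likelihood fit supported on $B$ qualifies because $\rho=0$ is feasible for it. $\square$

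### Proof of Proposition 8

We replace Lemma 5 by a likelihood ratio argument of the kind used in [5]. The set $B$ is deterministic. For a model in the family and a set $A\subseteq B^c$, let $G=B^c\setminus A$ and
$$Q_G=y_G^\top\Sigma_G^{-1}y_G+\log\det\Sigma_G,$$
where $\Sigma_G$ is the model's covariance on $G$ with $\rho_G=0$.

The variable $\exp\big((|\xi|_G^2-Q_G)/2\big)$ is a likelihood ratio and has mean one. By Markov's inequality and a union bound, with probability $1-O(1/n)$, all models and all $A$ satisfy
$$Q_G\ge|\xi|_G^2-2k-4(|A|+1)\log n .$$

Now let $A$ be the flagged clean set of a fit. By (1) and the Schur complement bound used for Lemma 5,
$$J\ge Q_G+\sum_{i\in B}\psi(y_i-m_i)+\lambda|A|-2(|A|+k)\log R .$$
Since $\xi_i^2\le4\log n$ and $\Lambda_0$ is large,
$$J\ge|\xi|_{B^c}^2+\sum_{i\in B}\psi(y_i-m_i)-Ck .$$

We have $q\le Ck^{1/d}$, so the family contains $(\theta\kappa_*,1)$ for some $\theta\in[q^{3q},2q^{3q}]$. This model satisfies (14). Thus (15) holds, and Step 6 concludes as before. $\square$

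### Proof of Proposition 9

Increasing $k$ to $\lceil\sqrt n\rceil$ changes the claimed bound by a constant factor, which the final estimate leaves room for. So assume $k\ge\sqrt n$. The comparison fit of Step 1 has $\theta=1$ and remains feasible, so Steps 1, 2 and 4 apply.

Suppose $j>j_0$. Then $\theta\le n^R<j^{j/2}$, and (4) gives $E\ge j^{j/3}$. This contradicts (8), because $j>\log n$. Hence $j=j_0$.

The bound on $k$ now gives $j\omega\le\delta$. By (12) and (13),
$$U^2\le C(\log n)^{2d}\,\frac{\Gamma_0}{n}+C(\log n)^{4d+1}\,\frac{k^2}{n^2},$$
which implies the claim for large $n$. $\square$
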